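# Tight bounds on the price of strong privacy guarantees through noise injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private data analysis and certified robustness both require neighboring inputs to produce close output distributions. Closeness can be measured in many ways, and the accuracy lost by choosing a strong notion has been known only for particular problems, or up to polylogarithmic factors. We determine its worst case over all $d$-dimensional linear statistics and all error norms, up to universal constants. Our first result turns any mechanism that is stable in total variation into an additive noise with a prescribed stronger guarantee. Our second result shows that a single problem makes this conversion optimal for all the guarantees considered. Relative to total variation, the error grows by a factor $\Theta(\log^* d)$ for the Kullback–Leibler divergence, $\Theta(\log\log d)$ for the Rényi divergence of any fixed order above one, and $\Theta(\sqrt d/\epsilon)$ for pure differential privacy. These rates are values of one formula, which also gives the tight dependence on the Rényi order and on $(\epsilon,\delta)$.

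## 1 Introduction

Releasing a noisy linear statistic is a basic operation in learning. It is how statistical queries are answered privately, and how a classifier is randomized against adversarial examples. The guarantees in use include total variation (TV) and Kullback–Leibler (KL) stability [4], Rényi and concentrated differential privacy [25, 10], and approximate and pure differential privacy (DP) [16]. How much accuracy separates these notions is a recurring question [14, 26, 4, 10, 8]. Several examples exhibit a gap, but they do not tell how large the gap can be on other problems.

Our starting point is the analysis of randomized classifiers by Pinot et al. [28]. They establish robustness for the injected noise alone, and carry it through the rest of the network by data processing. They also show that Rényi robustness implies TV robustness. We use their principle to go in the opposite direction, which they do not consider. Adding an independent noise is a form of post-processing, so a sum of noises has the guarantee of each summand. A strong guarantee can therefore be assembled from cheap pieces, each protecting events of a given rarity. This lets us answer two questions.

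> **Q1:** Can every TV-stable mechanism be upgraded to a strong guarantee with little extra error?

**A1:** We describe a guarantee by a concave function $\phi$, called its profile. For every linear statistic and every error norm, we convert a TV-stable mechanism into an additive noise with profile $\phi$. The error grows by an explicit factor $\Psi_d(\phi)$, up to a constant (Theorem 1). This factor depends neither on the norms nor on the size of the data universe.

> **Q2:** What is the largest loss that a given guarantee can force?

**A2:** It is $\Psi_d(\phi)$. Euclidean sensitivity with maximum-coordinate error is the hardest problem for all profiles at once, even when the noise may depend on the input (Theorem 2). Evaluating $\Psi_d$ gives the price of each usual definition (Corollary 1).

**Outline of the paper:** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the two theorems, Section 5 applies them, and Section 6 concludes. The proofs are in the supplementary material.

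## 2 Related works

**Optimal mechanisms:** For Euclidean error, the optimal error of linear queries is known up to polylogarithmic factors under pure DP [21, 5] and approximate DP [26]. The closest general results are those of Edmonds, Nikolov and Ullman [17] and of Nikolov and Tang [27]. For $\ell_p$ error with $p\ge2$, they compare correlated Gaussian noise with the best oblivious or unbiased private mechanism, at a loss of order $\sqrt{\min(p,\log d)\log(1/\delta)}$. For $\ell_\infty$ error, this route to KL or Rényi stability loses $\sqrt{\log d}$. We obtain $\log^*d$ and $\log\log d$, for every norm and against a weaker baseline. Non-Gaussian mechanisms were known to remove the factor $\sqrt{\log d}$ when sensitivity and error are both measured in $\ell_\infty$ [13, 20].

**Separations and conversions:** Packing arguments separate pure from approximate DP [21, 14]. For histograms, they give error $\sqrt{\log d}$ under concentrated DP [10]. Bun, Dwork, Rothblum and Steinke [8] found the rate $\log\log d$ for histograms under truncated concentrated DP. Several lower bounds in our Table 1 thus have known counterparts. Our contribution is that no linear problem does worse, together with a matching formula for every profile. Generic conversions from replicability to approximate DP [9] cover nonlinear problems, but do not give these rates. Recent constructions of densities with small Fisher information on convex bodies [12] bear on the TV baseline itself, and not on the cost of improving it.

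**Certified robustness:** Randomized smoothing turns stability into a certified radius [22, 11]. Yang et al. [29] optimize the shape of the noise for predictions of confidence near $1/2$. Theorem 1 concerns all confidence levels. Our notion of slope is their differential method in logarithmic coordinates. Our profiles are close in spirit to trade-off functions [15] and canonical noise distributions [3].

The proofs borrow several techniques: averaging over inputs to obtain additive noise [5], extraction of a Bernoulli part [24], the idea of the binomial mechanism [16], and the Gaussian covering argument behind the dual Sudakov inequality [23]. The use of stochastic localization to compare expected norms comes from work on log-concave vectors [19, 6]. The noise to which we apply it need not be log-concave.

## 3 General definitions of error and stability

### 3.1 Linear tasks and the price of a guarantee

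**Definition 1 (Linear task).** A task of dimension $d$ consists of a linear map $F$ from $\mathbb R^N$ onto $\mathbb R^d$, an error norm $\|\cdot\|$ on $\mathbb R^d$, and an input space of one of two kinds:

- $\mathcal X=\mathbb N^N$, whose *steps* are the vectors $\pm e_i$;
- $\mathcal X=\mathbb R^N$, whose *steps* form the unit ball of some norm.

Two inputs are *neighbors* if they differ by a step. The *sensitivity norm* $\|\cdot\|_A$ has unit ball $\operatorname{conv}\{Fw: w\text{ a step}\}$.

In the first case, an input is the histogram of a dataset of arbitrary size, and $F$ is a workload of linear queries. In the second, a step is an adversarial perturbation, and $F$ is the identity or a linear layer.

As in [28], a mechanism is a probabilistic mapping, that is, a Markov kernel $M$ from $\mathcal X$ to $\mathbb R^d$. Its error is
$$\operatorname{Err}(M)=\sup_{x\in\mathcal X}\ \mathbb E_{y\sim M(x)}\|y-Fx\|.$$
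A *guarantee* $\mathcal G$ is a condition imposed on $(M(x),M(x'))$ for all ordered pairs of neighbors. We write $\operatorname{Opt}_{\mathcal G}$ for the infimum of the error under $\mathcal G$. The baseline $\operatorname{Opt}_{TV}$ corresponds to the condition $d_{TV}\le1/2$, and is positive and finite.

**Definition 2 (Price).** $\operatorname{Price}_d(\mathcal G)$ is the supremum of $\operatorname{Opt}_{\mathcal G}/\operatorname{Opt}_{TV}$ over all tasks of dimension $d$.

### 3.2 On a common scale for the guarantees

A *test* is a measurable function $h:\mathbb R^d\to[0,1]$. Its *depth* under a law $P$ is $\ln(1/P(h))$, where $P(h)=\int h\,dP$. Guarantees differ in how far they let large depths move.

**Definition 3 (Profile).** A profile is a nonzero, concave, non-decreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(u)\le3\phi(1)u$. It defines
$$d_\phi(P,Q)=\sup_h\left|\phi\Big(\ln\frac1{P(h)}\Big)-\phi\Big(\ln\frac1{Q(h)}\Big)\right|,$$
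where $\phi(\infty)=\sup\phi$ and $\infty-\infty=0$.

The quantity $d_\phi$ satisfies the triangle inequality. For $\phi(u)=2(1-e^{-u})$, the condition $d_\phi\le1$ is our baseline. For $\phi(u)=u/\epsilon$, it is pure $\epsilon$-DP. Section 5 covers the other usual guarantees.

We control $d_\phi$ one depth at a time. If a noise $Y$ has a density $q\in W^{1,1}$, then $p(x)=\mathbb Eh(x+Y)$ is continuously differentiable, and
$$\partial_vp(x)=\mathbb E[h(x+Y)\,\xi_v(Y)],\qquad \xi_v=-\partial_vq/q. \tag{1}$$

**Definition 4 (Slope).** Such a noise has *slope at most $H$ at depth $u$* if $|\partial_vp(x)|\le Hp(x)$ for every test $h$, every $v$ with $\|v\|_A\le1$, and every $x$ with $p(x)=e^{-u}$.

**Proposition 1 (Data processing).** *If $Y$ has slope at most $H$ at depth $u$, $Y'$ is independent of $Y$, and $a>0$, then $aY+Y'$ has slope at most $H/a$ at depth $u$.*

This follows by applying Definition 4 to the test $y\mapsto\mathbb Eh(ay+Y')$ at the point $x/a$.

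## 4 Mechanisms based on multiscale noise injection

Throughout, $c$ and $C$ are positive universal constants, $\asymp$ is equality up to such constants, and $L=1+\ln d$. For a profile $\phi$, set
$$\sigma(s)=\max_{L\le m\le L+de^{-s^2}}\frac{\phi(m)}{\sqrt m},\qquad \Psi_d(\phi)=\int_0^{\sqrt L}\sigma(s)\,ds .$$
We always have $\Psi_d(\phi)\ge\phi(L)$, with equality when $\phi(m)/\sqrt m$ is non-increasing beyond $L$.

### 4.1 Strong guarantees from TV stability

**Theorem 1 (TV stability yields every profile).** *For every task of dimension $d$ and every profile $\phi$, there is a random vector $Z$ such that*
$$d_\phi(Z+v,Z)\le\|v\|_A\quad\text{for all }v\in\mathbb R^d,\qquad \mathbb E\|Z\|\le C\,\Psi_d(\phi)\operatorname{Opt}_{TV}.$$

The mechanism $x\mapsto Fx+Z$ thus satisfies $d_\phi\le1$. In randomized smoothing, a classifier that errs with probability $e^{-u}$ under this noise has a majority vote certified at every radius below $\phi(u)-\phi(\ln2)$.

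The noise is a sum of independent blocks. Depths below $L$ are protected by rescaled sums of copies of a noise extracted from the TV-stable mechanism. Larger depths are protected by blocks that combine the two families analyzed in [28]. Their densities are Gaussian or exponential, multiplied by a log-Lipschitz factor that keeps them small in the error norm.

### 4.2 A task that is hardest for all profiles

Let $\mathcal T_1$ be the task with $\mathcal X=\mathbb R^d$, Euclidean steps and $F=\mathrm{Id}$. Let $\mathcal T_2$ be the query workload whose columns are the vectors $\mathbf 1_I/\sqrt{|I|}$, for $\emptyset\ne I\subseteq[d]$. Both use the error norm $\ell_\infty$.

**Theorem 2 (Matching lower bound).** *For both tasks, $\operatorname{Opt}_{TV}\le\pi$. For both tasks and every profile $\phi$, any mechanism satisfying $d_\phi\le1$ has error at least $c\,\Psi_d(\phi)-C$.*

Together, the two theorems give
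$$1+\operatorname{Price}_d(d_\phi\le1)\ \asymp\ 1+\Psi_d(\phi).$$
This remains true if the supremum in Definition 2 is restricted to either kind of input space.

## 5 Application to the usual guarantees

Let $D_\lambda$ be the Rényi divergence of order $\lambda$. For differential privacy, assume $0<\epsilon\le1/4$ and $0\le\delta\le\epsilon$, and put $m=\ln(e\epsilon/\delta)\in[1,\infty]$.

**Corollary 1 (Prices).** *The entries of Table 1 equal $\operatorname{Price}_d$ up to universal constants. For fixed $\lambda\in(1,2)$, the price of $D_\lambda\le1/2$ is $\Theta_\lambda(\ln(1+L))$. For fixed $\lambda\in(0,1)$, it is $O_\lambda(1)$.*

| Guarantee | Range | Price |
|---|---|---|
| $\mathrm{KL}\le1/2$ | | $1+\log^*d$ |
| $D_\lambda\le1/2$ | $2\le\lambda\le L$ | $\lambda\ln(1+L/\lambda)$ |
| | $\max(2,L)\le\lambda\le d$ | $\sqrt{\lambda\ln(ed/\lambda)}$ |
| | $\lambda\ge\max(2,d)$ | $\sqrt d$ |
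| $D_\lambda\le\lambda/2$ for all $\lambda>1$ | | $\sqrt L$ |
| $(\epsilon,\delta)$-DP | $m\le L$ | $m/\epsilon$ |
| | $L\le m\le d$ | $\sqrt{m\ln(ed/m)}/\epsilon$ |
| | $m\ge d$, including $\delta=0$ | $\sqrt d/\epsilon$ |

*Table 1: Worst-case ratio between the optimal error under a guarantee and under TV stability.*

**Effect of the Rényi order:** The behavior changes at $\lambda=1$. The price is bounded below this order, grows as $\log^*d$ at it, and grows as $\log\log d$ above it. In particular, replacing approximate DP by Rényi DP of fixed order and level costs at most $O(\log\log d)$ on any linear task.

**Effect of $\delta$:** The price of $(\epsilon,\delta)$-DP is $O(m/\epsilon)$ in every dimension. For pure DP, the direct bound from the $K$-norm mechanism [21] is $O(d/\epsilon)$, whereas the true worst case is $\sqrt d/\epsilon$.

## 6 Conclusion and future works

For linear statistics, one formula gives the worst-case cost of strengthening TV stability, and one geometry attains it for every profile. The scope of this result suggests three further questions. Our construction makes no claim about running time for general norms. Our error is a supremum over datasets of all sizes, and a bound on the size can change the comparison. Finally, we compare every guarantee with TV, and do not determine the worst-case ratio for every pair of stronger guarantees.

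# Supplementary Material

## A Notations and standard facts

We write $K$ for the unit ball of the error norm and $\phi'$ for the right derivative of $\phi$. The Euclidean norm is $|\cdot|$, its unit ball is $\mathcal E$, and $G$ is a standard Gaussian vector with law $\gamma$.

**(F1) Close laws have close centers.** Suppose $d_{TV}(P,Q)\le1/2$, $\mathbb E_P\|y-a\|\le R$ and $\mathbb E_Q\|y-b\|\le R$. Then $\|a-b\|\le10R$. Indeed, the balls of radius $5R$ around $a$ and $b$ have $Q$-mass at least $3/10$ and $4/5$, so they meet.

**(F2) Anderson's inequality [2].** If $\mu$ has an even log-concave density and $D$ is symmetric and convex, then $\mu(x+D)\le\mu(D)$ for all $x$.

**(F3) Borell's lemma [7].** If $X$ is log-concave and $\mathbb P(\|X\|\le a)\ge3/4$, then $\mathbb E\|X\|\le Ca$.

**(F4) Gaussian covering [23].** If $D$ is a symmetric convex body with $\gamma(D)\ge1/2$, then $r\mathcal E$ is covered by at most $2e^{r^2/(2\theta^2)}$ translates of $2\theta D$. To see this, take a maximal family of points $x_i\in r\mathcal E$ with the sets $x_i+\theta D$ disjoint, and use $\gamma(x+D)\ge e^{-|x|^2/2}\gamma(D)$.

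**(F5) Filtering (see [18]).** Let $X$ be subgaussian, and observe $\theta_t=tX+\beta_t$, where $\beta$ is an independent Brownian motion. The posterior at time $t$ is the law of $X$ reweighted by $e^{\langle\theta_t,x\rangle-t|x|^2/2}$. Its mean $a_t$ and covariance $\Gamma_t$ satisfy $da_t=\Gamma_t\,dB_t$, where $B$ is a Brownian motion in the filtration of $\theta$.

## B Main proofs

### B.1 Proof of Theorem 1

Scale the error norm so that $\operatorname{Opt}_{TV}=1$. Call a noise *regular* if it is the sum of a bounded vector and an independent, centered, non-degenerate Gaussian.

**Lemma 1 (From steps to derivatives).** *There is a regular noise $X_0$ with $\mathbb E\|X_0\|\le C$ whose density satisfies $\|\partial_vq\|_{L^1}\le\frac14\|v\|_A$ for all $v$.*

*Proof.* Take a mechanism $M$ that satisfies $d_{TV}\le1/2$ and has error at most $2$. Draw $x$ uniformly from $[1,n]^N\cap\mathcal X$, draw $y\sim M(x)$, and set $Z'=y-Fx$.

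For a step $w$, we have $Z'+Fw=y-Fx'$, where $x'=x-w$ and $y\sim M(x'+w)$. For large $n$, the laws of $x'$ and $x$ are within $1/20$ in TV for every step. Hence $d_{TV}(Z'+Fw,Z')\le11/20$. Replace $Z'$ by $0$ when $\|Z'\|>20$, which has probability at most $1/10$. The resulting law $\mu$ is supported on $20K$, and is within $3/4$ in TV of its translate by each $Fw$.

Take independent $Z_i\sim\mu$ and $U_i$ uniform on $[0,1]$, and define
$$X=\sum_{i\ge1}i^{-2}U_iZ_i\in40K .$$
Fix $v=Fw$. The measure $\mu\wedge(\mu*\delta_{-v})$ has mass at least $1/4$. If $\nu$ is its normalization, then $\mu\ge\frac14\,\nu*\frac{\delta_0+\delta_v}2$. We may therefore write $Z_i=R_i+\chi_ib_iv$, where $\chi_i$ is Bernoulli$(1/4)$ and $b_i$ is a fair bit independent of $(R_i,\chi_i)$.

Condition on all the $(U_i,R_i,\chi_i)$. Then $X$ is a constant plus $Sv$, where $S=\sum_i i^{-2}U_i\chi_ib_i\in[0,2]$. The conditional characteristic function $\psi$ of $S$ satisfies
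$$|\psi(\omega)|^2=\prod_i\cos^2(i^{-2}U_i\chi_i\omega/2).$$
For $|a|\ge2$ we have $\mathbb E\cos^2(aU_i/2)=\frac12+\frac{\sin a}{2a}\le\frac34$. Each factor with $i^2\le|\omega|/2$ thus has expectation at most $15/16$. The factors are independent, so $\mathbb E\int\omega^2|\psi(\omega)|^2d\omega\le C$.

By Plancherel's identity, $S$ almost surely has a conditional density $f\in H^1(\mathbb R)$, supported on $[0,2]$. By Cauchy–Schwarz, $\mathbb E\|f'\|_{L^1}\le C$. It follows that $d_{TV}(X+tv,X)\le C|t|$.

Add to $X$ an independent non-degenerate Gaussian of expected norm at most $1$. The density of the sum satisfies $\|\partial_vq\|_{L^1}\le C$ for every $v=Fw$. This quantity is convex in $v$, so the bound holds whenever $\|v\|_A\le1$. Multiplying the noise by a constant finishes the proof. ∎

**Lemma 2 (Blocks for small depths).** *For each $m\ge1$, a sum $Y_m$ of at most $Cm$ independent copies of $X_0$ has slope at most $5$ at every depth $u\le m$.*

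*Proof.* Fix $v$ with $\|v\|_A\le1$, and let $g(x)=\min_{|t|\le1}q(x+tv)$. Since $q(x)-g(x)\le\int_{-1}^1|\partial_vq(x+tv)|\,dt$, we have $\int g\ge1/2$. If $\Lambda$ is the uniform law on the segment $[0,v]$, then $g*\Lambda\le q$. Hence
$$q=\tfrac12\,\nu*\Lambda+\tfrac12\,\rho$$
for some probability densities $\nu$ and $\rho$. Moreover $\|\partial_v(\nu*\Lambda)\|_{L^1}\le2$, and so $\|\partial_v\rho\|_{L^1}\le3$.

For $n\ge8$, the density $q^{*n}$ is a mixture of the densities $\nu^{*k}*\rho^{*(n-k)}*\Lambda^{*k}$, with $k\sim\mathrm{Bin}(n,1/2)$. Given a test, let $p$ and $p_k$ be the functions in (1) for the mixture and its components. For every $k$ we have $|\partial_vp_k|\le3$.

The density $f_k$ of a sum of $k\ge2$ uniform variables on $[0,1]$ obeys the B-spline identities
$$f_k'(s)=f_{k-1}(s)-f_{k-1}(s-1),\qquad (k-1)f_k(s)=sf_{k-1}(s)+(k-s)f_{k-1}(s-1).$$
They give $|f_k'|\le4f_k$ on $[k/4,3k/4]$. By the first identity and Hoeffding's inequality, the integral of $|f_k'|$ outside this interval is at most $Ce^{-ck}$. Differentiating the factor $\Lambda^{*k}$ therefore gives $|\partial_vp_k|\le4p_k+Ce^{-ck}$.

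Since $\mathbb P(k<n/4)\le e^{-n/8}$, averaging gives $|\partial_vp|\le4p+Ce^{-cn}$. Choose $n\le Cm$ so that the last term is at most $e^{-m}$. ∎

**Lemma 3 (A Euclidean structure).** *After a linear change of coordinates, $|v|\le C\|v\|_A$ for all $v$, and $\mathcal E\subseteq CK$. Moreover, for a universal constant $C_1$ and every $s\ge1$,*
$$\gamma(D_s)\ge3/4,\qquad\text{where } D_s=C_1sK+\sqrt d\,e^{-s^2}\mathcal E .$$

*Proof.* Let $X=\sum_{m\in\{1,2,4,\dots\}}m^{-2}Y_m$, with independent terms. This noise is regular and $\mathbb E\|X\|\le C$. Denote its density by $q$. By Proposition 1, it has slope at most $C(1+u)^2$ at each depth $u$.

For $\|v\|_A\le1$ and $z>0$, apply (1) at $x=0$ to the test $\mathbf 1\{\xi_v>z\}$. This gives $z\le C(1+u)^2$, where $e^{-u}=\mathbb P(\xi_v(X)>z)$. The same holds for $-v$, so $\mathbb E\xi_v(X)^2\le C$.

The quadratic form $v\mapsto\mathbb E\xi_v(X)^2$ is positive definite. Choose coordinates in which it equals $|v|^2$. This proves the first claim. It also gives $d_{TV}(X+v,X)\le|v|/2$, so the second claim follows from (F1).

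We turn to the third claim. Apply (F5) to $X$ for $t\in[0,1]$. The gradient of the posterior log-density, evaluated at $X$, is $\nabla\ln q(X)+\beta_t$. The Fisher information matrix $J_t$ of the posterior thus has expectation $(1+t)\mathrm{Id}$. The Cramér–Rao inequality $\Gamma_t^{-1}\preceq J_t$ gives $\mathbb E\Gamma_t^{-1}\preceq2\,\mathrm{Id}$.

Let $\Pi_t$ be the spectral projection of $\Gamma_t$ for eigenvalues at least $1/4$. Since $\Pi_t\succeq\mathrm{Id}-\frac14\Gamma_t^{-1}$, we have
$$\Gamma_t^2\succeq\tfrac1{16}\Pi_t,\qquad \mathbb E\Pi_t\succeq\tfrac12\mathrm{Id},\qquad \mathbb Ee^{-\Pi_t}\preceq\tfrac{1+1/e}2\,\mathrm{Id}\preceq e^{-3/8}\,\mathrm{Id}.$$

Run $n$ independent copies of this process, indexed by $i$. Applying the Golden–Thompson inequality $n$ times, as in [1], gives $\mathbb E\operatorname{tr}\exp(-\sum_i\Pi^i_t)\le de^{-3n/8}$. Let $P_t$ be the spectral projection of $\sum_i\Pi_t^i$ for eigenvalues below $n/4$. Then $\mathbb E\operatorname{tr}P_t\le de^{-n/8}$.

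With one more independent Brownian motion $B^0$, define
$$S_t=\frac8{\sqrt n}\sum_{i=1}^n(a_t^i-a_0^i),\qquad R_t=\int_0^tP_r\,dB_r^0 .$$
Then $\mathbb E\|S_1\|\le C\sqrt n$ and $\mathbb E|R_1|\le\sqrt d\,e^{-n/16}$. The square-integrable martingale $S+R$ has quadratic variation rate
$$\Sigma_t=\frac{64}n\sum_i(\Gamma_t^i)^2+P_t\succeq\frac4n\sum_i\Pi_t^i+P_t\succeq\mathrm{Id}.$$

Let $\|\cdot\|_{D_s}$ be the norm with unit ball $D_s$, and put $U(t,x)=\mathbb E\|x+\sqrt{1-t}\,G\|_{D_s}$. This function is convex and Lipschitz in $x$, and solves the backward heat equation. By Itô's formula, $U(t,S_t+R_t)$ has drift $\frac12\operatorname{tr}[\nabla^2U\,(\Sigma_t-\mathrm{Id})]\ge0$. Letting $t\to1$, we obtain
$$\mathbb E\|G\|_{D_s}\le\mathbb E\|S_1+R_1\|_{D_s}\le\frac{C\sqrt n}{C_1s}+e^{s^2-n/16}.$$
For $n=\lceil16s^2+34\rceil$ and $C_1$ large, the right side is at most $1/4$. Markov's inequality concludes. ∎

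We keep these coordinates for the rest of Section B.1. The next lemma removes the Euclidean remainder in $D_s$, by halving it repeatedly.

**Lemma 4 (Confinement).** *Let $s\ge1$, $a\ge0$ and $r\ge\sqrt d\,e^{-s^2}$. Let $\mu$ be a probability measure with an even log-concave density and $\mu(aK+r\mathcal E)\ge3/4$. There is an even convex function $V\ge0$, with Euclidean Lipschitz constant at most $Cr$, such that $\mathbb E\|W\|\le C(a+s)$ when $W$ has law proportional to $e^{-V}\mu$.*

*Proof.* Put $r_i=2^{-i}r$, $a_0=a$ and $\mu_0=\mu$. We construct even log-concave laws $\mu_i$ with
$$\mu_i(a_iK+r_i\mathcal E)\ge3/4, \tag{2}$$
and stop as soon as $r_i\le1$.

Suppose $r_i>1$. Apply (F4) with $D=D_{s+i+1}$ and $\theta=2^{-i/4}$. The Euclidean part of $2\theta D$ has radius at most $2re^{-3(i+1)}\le r_i/4$. So $a_iK+r_i\mathcal E$ is covered by at most $N_i=2\exp(2^{i/2}r_i^2/2)$ translates of
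$$Q_i=a_{i+1}K+\tfrac{r_i}4\mathcal E,\qquad a_{i+1}=a_i+2C_1\,2^{-i/4}(s+i+1).$$
By (2) and (F2), $\mu_i(Q_i)\ge1/(2N_i)$. Using the Euclidean distance, define
$$\mu_{i+1}\propto e^{-\kappa_i\operatorname{dist}(\cdot,Q_i)}\mu_i,\qquad \kappa_i=\frac{4\ln(8N_i)}{r_i}.$$
The normalizing constant is at least $1/(2N_i)$. Points at distance more than $r_i/4$ from $Q_i$ receive weight at most $1/(8N_i)$, so their total $\mu_{i+1}$-mass is at most $1/4$. This proves (2) at index $i+1$.

Let $V=\sum_i\kappa_i\operatorname{dist}(\cdot,Q_i)$. If $r\le1$, the sum is empty. Otherwise its Lipschitz constant is at most
$$\sum_{i:\,r_i>1}\Big(\frac{4\ln16}{r_i}+2\cdot2^{-i/2}r\Big)\le Cr.$$
At the last index, $a_i\le a+Cs$ and $r_i\mathcal E\subseteq CK$. The bound on $\mathbb E\|W\|$ follows from (2) and (F3). ∎

**Lemma 5 (Blocks for large depths).** *For every $s\ge1$, there is a noise $W_s$ with $\mathbb E\|W_s\|\le Cs$ and slope at most $C(\sqrt u+\sqrt d\,e^{-s^2})$ at each depth $u$. There is also a noise $W_*$ with a positive density, $\mathbb E\|W_*\|\le C$, and slope at most $C\sqrt d$ at all depths.*

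*Proof.* For $W_s$, apply Lemma 4 to $\mu=\gamma$, with $a=C_1s$ and $r=\sqrt d\,e^{-s^2}$. For $|v|=1$, the score is $\xi_v(x)=\langle x,v\rangle+\partial_vV(x)$.

The function $z\mapsto\int e^{-|x-z|^2/2-V(x)}dx$ is even and log-concave, so it is largest at $0$. Completing the square gives $\mathbb Ee^{\theta\langle W_s,v\rangle}\le e^{\theta^2/2}$. If a test has mean $p=e^{-u}$ under $W_s$, Jensen's inequality gives
$$\frac1p\,\mathbb E[h(W_s)\langle W_s,v\rangle]\le\inf_{\theta>0}\frac{u+\theta^2/2}\theta=\sqrt{2u}.$$
The slope bound follows from (1), the bound $|\partial_vV|\le Cr$, and the first claim of Lemma 3.

For $W_*$, take $\mu\propto e^{-\sqrt d\,|x|}$, under which $\mathbb E|x|=\sqrt d$. Apply Lemma 4 with $a=0$, $s=1$ and $r=4\sqrt d$. The resulting log-density is $C\sqrt d$-Lipschitz. ∎

*Proof of Theorem 1.* Put $\alpha_1=\phi'(0)$ and $\alpha_m=\phi'(m/2)$ for $m\ge2$. Let $m$ and $s$ range over powers of two, take all blocks independent, and set
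$$Z_0=\sum_{1\le m\le2L}\alpha_mY_m+\sum_{2\le s\le2\sqrt L}\sigma(s/2)\,W_s+\sigma(1)\,W_* .$$

*Error.* We have $\alpha_1\le3\phi(1)$, and $m\alpha_m\le4(\phi(m/2)-\phi(m/4))$ for $m\ge2$. The first sum therefore has expected norm at most $C\phi(L)$. Since $\sigma$ is non-increasing, $s\,\sigma(s/2)\le4\int_{s/4}^{s/2}\sigma$ and $\sigma(1)\le\Psi_d(\phi)$. Altogether, $\mathbb E\|Z_0\|\le C\Psi_d(\phi)$.

*Stability.* We claim that $Z_0$ has slope at most $C/\phi'(u)$ at every depth $u$ with $\phi'(u)>0$. By Proposition 1, it suffices to find one summand with this property.

- If $u\le L$, let $m\ge1$ be the least power of two with $m\ge u$. Then $\alpha_m\ge\phi'(u)$, and Lemma 2 applies.
- If $L<u<d/e$, let $s\ge2$ be the least power of two with $de^{-s^2}\le u$. Then $u<de^{-s^2/4}$. Hence $s\le2\sqrt L$ and $\sigma(s/2)\ge\phi(u)/\sqrt u\ge\sqrt u\,\phi'(u)$. The block $W_s$ has slope at most $C\sqrt u$.
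- If $u\ge m_0:=\max(L,d/e)$, then $\phi'(u)\le\phi(m_0)/m_0\le\sigma(1)\sqrt{e/d}$. The block $W_*$ has slope at most $C\sqrt d$.

Let $Z$ be a large enough constant multiple of $Z_0$. Its density is positive, so for each test the function $p$ is either identically zero or everywhere positive. In the second case, $u=\ln(1/p)$ satisfies $\phi'(u)|\partial_vu|\le\|v\|_A$. Integrating along the segment from $0$ to $v$ gives $d_\phi(Z+v,Z)\le\|v\|_A$. ∎

### B.2 Proof of Theorem 2

In both tasks, $|Fw|\le1$ for every step $w$. The classical density $\pi^{-1}\cos^2(t/2)$ on $[-\pi,\pi]$ has Fisher information $1$. A noise with independent coordinates of this law moves by at most $|v|/2$ in TV under a shift $v$. Hence $\operatorname{Opt}_{TV}\le\pi$.

Now let $M$ satisfy $d_\phi\le1$ and have error $R<\infty$. Let $w_I$ be the step with $Fw_I=\mathbf 1_I/\sqrt{|I|}$. By the triangle inequality,
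$$d_\phi(M(x),M(x+\ell w_I))\le\ell\qquad\text{for all integers }\ell\ge1. \tag{3}$$

Take $|I|=1$ and $\ell=\lfloor20R\rfloor+1$. The ball of radius $10R$ around $Fx$ has mass at least $0.9$ under the first law, and at most $0.1$ under the second. Therefore
$$20R+1\ge\phi(1)-\phi(1/9)\ge\tfrac23\phi(1). \tag{4}$$
If $L<16$, then $\Psi_d(\phi)\le C\phi(1)$ and we are done. Assume from now on that $L\ge16$.

Draw $x$ uniformly from a cube in $\mathcal X$. Take the cube so large that translation by any $\ell w_I$ with $\ell\le4R\sqrt d+1$ changes the law of $x$ by at most $\frac16(ed)^{-d}$ in TV. Draw $y\sim M(x)$, and let $Z_{(1)}\ge\dots\ge Z_{(d)}$ be the sorted coordinates of $Z=y-Fx$. We show that stability forces gaps between these order statistics.

**Lemma 6 (Gaps).** *Let $1\le k\le n'$ and $2n'\le n\le d$ be integers, and let $g=\mathbb E[Z_{(n')}-Z_{(n)}]$. Then*
$$2g\sqrt k+1\ge\phi(u_1)-\phi(u_0),\qquad u_0=k\ln\frac{ed}n+\ln6,\quad u_1=k\ln\frac d{2n'}.$$

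*Proof.* We may assume $u_1>u_0$. Put $\ell=\lfloor2g\sqrt k\rfloor+1$ and $b=\ell/\sqrt k>2g$. Since $g\le2R$, we have $\ell\le4R\sqrt d+1$. Draw an independent uniform $k$-subset $I$ of $[d]$.

Let $S_{x,I}$ be the set of $y$ such that $I$ lies among the $2n'$ largest coordinates of $y-Fx$, with ties broken by index. Define
$$P=M(x+\ell w_I)(S_{x,I}),\qquad Q=M(x)(S_{x,I}).$$
Then $\mathbb EQ=\binom{2n'}k/\binom dk\le e^{-u_1}$.

By Markov's inequality, $Z_{(n')}-Z_{(n)}<b$ with probability at least $1/2$. Given $Z$, the set $I$ lies among its $n$ largest coordinates with probability at least $(n/(ed))^k$. When both events occur, every coordinate of $Z+b\mathbf 1_I$ indexed by $I$ exceeds $Z_{(n')}$. Fewer than $n'+k\le2n'$ coordinates of that vector exceed $Z_{(n')}$, so $I$ lies among its $2n'$ largest.

Changing variables from $x$ to $x+\ell w_I$, we get
$$\mathbb EP\ge\tfrac12\Big(\frac n{ed}\Big)^k-\tfrac16(ed)^{-d}\ge2e^{-u_0}.$$
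Thus $\mathbb E[P-e^{-u_0}-e^{u_1-u_0}Q]\ge0$. For some $(x,I)$, the depths $u=\ln(1/P)$ and $u'=\ln(1/Q)$ therefore satisfy $u\le u_0$ and $u'\ge u+u_1-u_0$. By (3) and concavity, $\ell\ge\phi(u')-\phi(u)\ge\phi(u_1)-\phi(u_0)$. ∎

First take $k=n'=1$ and $n=d$. Then $u_0\le3$ and $u_1\ge L-2$. Subadditivity of $\phi$ and (4) give
$$\phi(L)\le4R+1+5\phi(1)\le C(R+1). \tag{5}$$

Next, let $j$ range over the powers of four in $[16,L]$. Put $n'=\lceil de^{-j}\rceil$ and $n=\lceil de^{-j/4}\rceil$, and let $g_j$ be the corresponding expected gap. These gaps telescope, so $\sum_jg_j\le2R$. Since $de^{-j}\ge1/e$, we have $n'\le4de^{-j}$, and in particular $2n'\le n$.

Fix $m\in[L,L+de^{-j}]$ and take $k=\lceil m/(3j)\rceil$, so that $m/3\le kj\le m$. From $de^{-j}=e^{L-j-1}\ge L-j$ we get $m/j\le3n'$, and hence $k\le n'$. In Lemma 6,
$$u_1\le kj\le m,\qquad u_1-u_0\ge k\Big(\frac{3j}4-\ln(48e)\Big)\ge\frac{kj}4 .$$
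It follows that $\frac{kj}4\phi'(m)\le2g_j\sqrt k+1$, and so
$$\sqrt j\,\sqrt m\,\phi'(m)\le14g_j+12\sqrt{j/L}.$$
Integrating this bound on $\phi'$ from $L$ to $m$ gives
$$\sqrt j\,\sigma(\sqrt j)\le28g_j+(\phi(L)+24)\sqrt{j/L}. \tag{6}$$

The intervals $[\sqrt j,2\sqrt j]$ cover $[4,\sqrt L]$. Also $\sigma(0)\le e^8\sigma(4)$, because $\phi(m)/m$ is non-increasing. Hence $\Psi_d(\phi)\le C\sum_j\sqrt j\,\sigma(\sqrt j)$. Summing (6) and using (5) yields $\Psi_d(\phi)\le C(R+1)$. ∎

### B.3 Proof of Corollary 1

Every guarantee $\mathcal G$ in Table 1 implies $d_{TV}\le1/2$, by Pinsker's inequality or by the bound $d_{TV}\le\epsilon+\delta$. Its price is therefore at least $1$. Since $\Psi_d$ is homogeneous, Theorems 1 and 2 give $\operatorname{Price}_d(\mathcal G)\asymp\Psi_d(\phi)$ whenever
$$d_\phi\le c\ \Longrightarrow\ \mathcal G\ \Longrightarrow\ d_\phi\le C,$$
with $\mathcal G$ imposed in both orders. Below, $u$ and $u'$ are the depths of one test under $P$ and $Q$. We use two observations.

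First, suppose that $u'-u\le g(u)$ for every test with $u<\infty$, where $g\ge0$ is finite and non-decreasing. The event $\{\ln(dP/dQ)>z\}$ has $u'\ge u+z$, so $z\le g(u)$. Under $P$, the log-likelihood ratio is thus stochastically dominated by $g(\zeta)$, where $\zeta$ is a standard exponential variable. In particular, for $\lambda>1$,
$$g(u)=a+bu/\lambda\ \text{ with }b\le\tfrac12\quad\Longrightarrow\quad D_\lambda(P\|Q)\le a+2b. \tag{7}$$
Second, Hölder's inequality gives
$$u'\le\tfrac\lambda{\lambda-1}u+D_\lambda(P\|Q). \tag{8}$$

**Differential privacy.** Put $\delta'=\delta/(e^\epsilon-1)$ and
$$\phi(u)=\frac1\epsilon\ln\frac{1+\delta'}{e^{-u}+\delta'} .$$
This is a profile, and $d_\phi\le1$ is exactly $(\epsilon,\delta)$-DP. Moreover $\phi(u)\asymp\min(u,m)/\epsilon$.

For the function $\min(u,m)$ with $m\le L$, we have $\Psi_d=m$. For $m\ge L$, we have $\sigma(s)=\sqrt{\min(m,L+de^{-s^2})}$. When $m\le d$, splitting the integral at $s^2=\ln(ed/m)$ gives
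$$\Psi_d\asymp\sqrt{m\ln(ed/m)}+L\asymp\sqrt{m\ln(ed/m)} .$$
When $m\ge d$, the integral is of order $\sqrt d$.

**Rényi divergence of order $\lambda>1$.** Take $\phi(u)=\lambda\ln(1+u/\lambda)$. If $d_\phi\le t\le1/4$, then $u'-u\le2t+2tu/\lambda$, and (7) gives $D_\lambda\le6t$. Conversely, if $D_\lambda\le1/2$, then (8) gives $\lambda+u'\le\frac\lambda{\lambda-1}(\lambda+u)$. Hence $d_\phi\le\lambda\ln\frac\lambda{\lambda-1}$, which is at most $2$ for $\lambda\ge2$.

The ratio $\phi(u)/\sqrt u$ is of order $\sqrt u$ for $u\le\lambda$, and is non-increasing up to a constant factor afterwards. Thus $\Psi_d\asymp\phi(L)$ when $\lambda\le L$. When $\lambda\ge L$, the previous computation applies with $m=\lambda$.

**Concentrated privacy.** Take $\phi(u)=\sqrt{1+u}-1$, for which $\Psi_d\asymp\sqrt L$. If $d_\phi\le t\le1/2$, then for every $\lambda>1$,
$$u'-u\le t^2+2t\sqrt{1+u}\le3t\lambda+tu/\lambda .$$
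By (7), $D_\lambda\le5t\lambda$. Conversely, optimizing (8) over $\lambda$ gives $\sqrt{u'}\le\sqrt u+1/\sqrt2$, so $d_\phi\le1$.

**KL divergence.** Let $a_0=0$, $a_1=16$ and $a_{i+1}=e^{a_i/4}$ for $i\ge1$. Let $\phi$ be piecewise linear with $\phi(a_i)=i$. It is a profile with $\phi'(u)\le2/u$, so $\Psi_d\asymp\phi(L)\asymp1+\log^*d$.

Suppose $d_\phi\le t\le1/2$, and let $i=\lfloor\phi(u)+1/2\rfloor$. Then $u\ge a_i/2$ and $u'-u\le ta_{i+1}$. The first observation gives
$$\mathrm{KL}\le t\Big(16+\sum_{i\ge1}e^{-a_i/2}a_{i+1}\Big)\le17t .$$
Conversely, suppose $\mathrm{KL}\le1/2$. Data processing gives $e^{-u}u'\le\frac12+\ln2<1.2$. If $u\in[a_{i-1},a_i]$, then $u'\le1.2\,a_{i+1}^4\le a_{i+3}$. Hence $d_\phi\le4$.

**Orders below one.** For $\lambda\in(0,1)$, we have $D_\lambda\le-\ln(1-d_{TV})/(1-\lambda)$. By Lemma 1, the noise $X_0/(1-\lambda)$ achieves $d_{TV}\le(1-\lambda)/8$, and hence $D_\lambda\le1/2$. Its error is at most $C\operatorname{Opt}_{TV}/(1-\lambda)$. ∎
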